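# The Exact Statistical Limit of n-Point Shear Correlations: From the Cramér-Rao Bound to Bhattacharyya Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak lensing surveys measure correlations of a field that changes from galaxy to galaxy, yet their statistical limit is usually derived for a constant shear or to linear order. We determine this limit for correlation functions of every order, measured from noisy PSF-convolved images. The galaxy population is isotropic and otherwise essentially arbitrary, and the lensing field is any field of small amplitude $\tau$. Let $S$ be the signal-to-noise scale of the measurement. If $S\tau^k\to\infty$ and $S\tau^{k+1}\to0$, the minimax error is given, with its exact constant, by the first $k+1$ Bhattacharyya bounds of a single image. The Cramér-Rao bound is the case $k=0$. An estimator based on symmetrization attains the limit without knowledge of the population, provided that the PSF has quarter-turn symmetry or that $n\ge2$ and shape noise dominates. For every population, the ratio of the limit to the Cramér-Rao bound tends to infinity with $k$. At fixed $\tau$, no estimator converges uniformly at any power of the number of galaxies.

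## 1. Introduction

Large-scale structure shears the images of distant galaxies, and surveys extract cosmology from the two-point and higher correlations of that shear. Each image carries very little of the signal, so the way the images are combined matters.

Bernstein & Jarvis (2002) found the optimal weights for a known ellipticity distribution. Zhang, Zhang & Luo (2016; ZZL16 hereafter) asked how to reach the Cramér-Rao (C-R) bound without that knowledge, and proposed symmetrizing the distribution of their shear estimators. Their calculation covers a constant shear and, to leading order, the correlation of isolated pairs. They left $n$-point statistics, and a fuller treatment of shears that vary within the sample, for later work. The method has since been extended to projected correlations and shear maps (Liu et al. 2023; Wang et al. 2023). For full images and a known population, Bernstein & Armstrong (2014) gave a likelihood method, and Lin, Li & Liu (2026) analysed the optimality of the score in the linear approximation.

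A varying field raises a further difficulty. The mean of an efficient estimator is not linear in the shear (Bernstein et al. 2016), and magnification also affects shear statistics (Schmidt et al. 2009). For a constant shear one can iterate to the solution, but a field offers no single value to iterate to. The closest earlier work is Madhavacheril et al. (2015). From a known likelihood they built single-galaxy estimators that are unbiased to any given order, and proposed multiplying them to obtain correlations. They left open whether other estimators do better.

We find the smallest error that any procedure can achieve, and show how to achieve it when the population is unknown. §2 states the results, §3 constructs the estimator, §4 gives an example, and §5 discusses the scope. The proofs are in the appendices.

## 2. The Bound for a Varying Lensing Field

### 2.1 Images and Shear Statistics

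A galaxy is a finite positive measure $f$ on the plane. A *population* $\mu$ is a probability law on galaxies that is invariant under rotation about the origin, has bounded flux and radius, and does not put all its light at the origin.

Identify $\mathbb R^2$ with $\mathbb C$. A lens $z=(\kappa,g)$, with convergence $\kappa$ and reduced shear $g$, acts through the matrix

$$M_zx=\frac{x+g\bar x}{(1-\kappa)(1-|g|^2)}.$$

A matrix $M$ takes $f$ to the galaxy $Mf$ with Fourier transform $\det M\,\hat f(M^{\mathsf T}q)$. We observe

$$Y=K*(M_zf)+\text{unit Gaussian white noise},\qquad f\sim\mu .\tag{1}$$

The PSF $K$ is real and known. Its transform is continuous and nonzero on a disc $|q|<q_0\le\infty$, vanishes outside it, and satisfies $\int|\hat K|^2e^{a|q|}dq<\infty$ for all $a$. Write $P_z$ and $E_z$ for the law and mean of $Y$, and put $\ell_z=dP_z/dP_0$. The symbol $\|\cdot\|_0$ denotes the $L^2$ norm under $P_0$ or its products.

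The survey has $N$ galaxies at known positions $x_i$, with at most $m$ in any unit square. Their images $Y_i\sim P_{z_i}$ are independent. The field $z=(z_1,\dots,z_N)$ is any element of $\mathcal Z_\tau=\{\max_i|z_i|\le\tau\}$. We assume neither smoothness nor Gaussianity.

A bin of an $n$-point function is described by a window $w:(\mathbb R^2)^n\to(\mathbb R^2)^{\otimes n}$. It has bounded derivatives of all orders, is symmetric under simultaneous permutation of points and tensor slots, and vanishes unless all pairwise separations lie in $(0,1)$. The quantity to be measured is

$$T(g)=\sum_{|A|=n}\langle W_A,g^{\otimes A}\rangle,\qquad W_A=w\big((x_i)_{i\in A}\big),\quad g^{\otimes A}=\bigotimes_{i\in A}g_i .\tag{2}$$

Up to normalization, this includes the weighted mean shear, $\xi_\pm$, and their higher-order analogues. The sets $A$ may overlap. We assume that the bin is well populated:

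$$\max_{|g_i|\le1}|T(g)|\ge cNm^{n-1}.\tag{3}$$

In all limits $\mu,K,w,n$ and $c>0$ are fixed, while the positions, $m$ and $\tau$ may depend on $N$.

The scales of the signal, the variance and the signal-to-noise ratio are

$$T_*=Nm^{n-1}\tau^n,\qquad R_*=Nm^{n-1}\max(1,m\tau^2)^{n-1},\qquad S=\frac{T_*}{\sqrt{R_*}}=\sqrt N\,\tau\min(1,m\tau^2)^{\frac{n-1}2}.$$

For $1\le|A|\le n$, let $\nabla_AT(g)$ be the mixed derivative of $T$ in the variables $g_i$, $i\in A$. At most $CNm^{r-1}$ sets of size $r$ have diameter at most 1, and only these contribute. On $\mathcal Z_\tau$,

$$|\nabla_AT(g)|\le Cb_{|A|},\qquad b_r=(m\tau)^{n-r},\qquad Nm^{r-1}b_r^2\le R_* .\tag{4}$$

### 2.2 The Cramér-Rao Bound and Its Successors

For $k\ge0$, let $\psi_k(Y)$ be the $\mathbb R^2$-valued statistic of least norm $\|\cdot\|_0$ that satisfies

$$E_z\psi_k=g+O(|z|^{k+2}).\tag{5}$$

Appendix A shows that it exists for every population. Its covariance $V_k$ under $P_0$ is a Bhattacharyya (1946) bound. In particular, $V_0$ is the C-R bound of one image, with $\kappa$ unknown. Apart from the inclusion of $\kappa$, these are the estimators of Madhavacheril et al. (2015).

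The components of $\psi_k$ lie in $\mathcal H_k=\operatorname{span}\{\partial^\alpha\ell_0:|\alpha|\le k+1\}$, and $\psi_{k-1}$ is the projection of $\psi_k$ on $\mathcal H_{k-1}$. The increments $\chi_0=\psi_0$ and $\chi_j=\psi_j-\psi_{j-1}$ are therefore centred and orthogonal. Write $v_j$ for their covariances, so that $V_k=v_0+\dots+v_k$. The matrix $v_0$ is positive definite by (5).

For $\mathbf j\in\{0,1,\dots\}^A$ put $|\mathbf j|=\sum_ij_i$, and define

$$\Psi_A=\sum_{|\mathbf j|\le k}\ \bigotimes_{i\in A}\chi_{j_i}(Y_i),\tag{6}$$

$$R_k(g)=\sum_{A\ne\emptyset}\big\|\langle\nabla_AT(g),\Psi_A\rangle\big\|_0^2=\sum_{A\neq\emptyset}\ \sum_{|\mathbf j|\le k}\Big\langle\nabla_AT(g),\Big(\bigotimes_{i\in A}v_{j_i}\Big)\nabla_AT(g)\Big\rangle .\tag{7}$$

We call $R_0$ the C-R bound for $T$. It is the variance that would result if every galaxy supplied an exactly unbiased shear with covariance $V_0$. For isolated pairs it is, to leading order, the full-image version of the bound in Appendix C of ZZL16.

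The maximum of $R_k$ over $\mathcal Z_\tau$ is of order $R_*$. The upper bound follows from (4). For the lower bound, apply Cauchy-Schwarz and (3) to the terms with $|A|=n$, and to those with $|A|=1$ using $\sum_ig_i\cdot\nabla_iT=nT$.

### 2.3 The Exact Limit

**Theorem 1.** *Fix an integer $k\ge0$, and let $\tau\to0$ and $S\tau^k\to\infty$.*

*(i) For every $\varepsilon>0$, every sequence of fields $z^*\in\mathcal Z_\tau$, and every estimator $\hat T$, even one that uses $\mu$,*

$$\sup_{z\in\mathcal Z_\tau,\ \max_i|z_i-z_i^*|\le\varepsilon\tau}E_z(\hat T-T)^2\ge R_k(g^*)-o(R_*).$$

*(ii) Suppose also that $S\tau^{k+1}\to0$, and that either*

- *(a) $K$ is invariant under a quarter turn, or*
- *(b) $n\ge2$ and $m\tau^2\to0$.*

*Then the estimator of §3, which does not use $\mu$, satisfies*

$$E_z(\hat T-T)^2\le R_k(g)+o(R_*)$$

*for every population, uniformly over $z\in\mathcal Z_\tau$.*

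Under the hypotheses of (ii), the minimax mean squared error is therefore $(1+o(1))\max_{\mathcal Z_\tau}R_k$, whether or not the population is known. Part (i) does not assume unbiasedness.

The index $k$ counts how many nonlinear orders the survey can resolve: its fractional precision $1/S$ lies between $\tau^{k+1}$ and $\tau^k$. The C-R bound is attainable when $S\tau\to0$. Each further resolved order brings in another $v_j$, and these contributions never stop.

**Theorem 2.** *For every population and every PSF allowed in §2.1, the following hold.*

*(i) The smallest eigenvalue of $V_k$ tends to infinity with $k$. No statistic in $L^2(P_0)$ has mean exactly $g$ for all $z$ near $0$.*

*(ii) Fix $\tau\in(0,1)$ and $a>0$. For all large $N$, every estimator has*

$$\sup_{z\in\mathcal Z_\tau}E_z(\hat T-T)^2\ge N^{-a}\,T_*^2 .$$

*This remains true if $\mu$ is known and $\kappa\equiv0$.*

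Keeping only those $\mathbf j$ in (7) that vanish outside one chosen slot gives

$$R_k\ge \frac{\lambda_{\min}(V_k)}{\lambda_{\max}(V_0)}\,R_0 .$$

The gap from the C-R bound is thus unbounded in $k$.

Noise and the PSF are responsible. Without them, the ellipticity is bounded and exactly unbiased (Seitz & Schneider 1997), so direct averaging converges at the usual rate. Zhang & Komatsu (2011) argued that a PSF probably rules out single-number estimators that are unbiased to first order for all populations. Theorem 2(i) is a different obstruction: it concerns all orders, and applies even to a single known population.

## 3. Symmetrization in Shear Measurement

### 3.1 Shear Estimators

Let $\mathcal D$ be the real functions $\varphi$ whose Fourier transforms are smooth and compactly supported in $|q|<q_0$. Write $f(\varphi)=\int\varphi\,df$. Define $\varphi^K$ by $\widehat{\varphi^K}=\hat\varphi/\overline{\hat K}$, and put $X(\varphi)=\int Y\varphi^K$. Given the lensed galaxy $f$, these variables are Gaussian, with means $f(\varphi)$ and known covariances $\Sigma_{ab}=\int\varphi_a^K\varphi_b^K$.

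For a polynomial $U$ in finitely many $f(\varphi_a)$, the Hermite polynomial

$$U^\sharp(Y)=\Big(e^{-\frac12\sum\Sigma_{ab}\partial_a\partial_b}\,U\Big)(X)$$

has conditional mean $U(f)$. At degree two this is the noise subtraction of Zhang, Luo & Foucaud (2015).

Fix $\varphi_1,\varphi_2,\ldots\in\mathcal D$ such that the $\varphi_a^K$ span a dense subspace of the $L^2$ functions with spectrum in the disc. List the monomials in the $f(\varphi_a)$ as $U_1,U_2,\dots$. In case (a) of Theorem 1, replace each $U$ by its odd part $\frac14\sum_{j=0}^3(-1)^jU(O_{j\pi/2}f)$, where $O_\theta$ is rotation by $\theta$. Our candidate statistics form the set

$$\mathcal P_p=\Big\{\sum_{a\le p}c_aU_a^\sharp:\ c_a\in\mathbb R^2,\ |c_a|\le p\Big\}.$$

### 3.2 Calibration on Lensed Galaxies

Put each galaxy independently into a calibration sample $\mathcal C$ with probability $1/p$, and write $\hat Eu=(p/N)\sum_{i\in\mathcal C}u(Y_i)$. For $\psi=U^\sharp$ define

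$$U_\alpha(f)=\int_0^{2\pi}\partial_z^\alpha U(M_zO_\theta f)\Big|_{z=0}\frac{d\theta}{2\pi},\qquad J_\alpha\psi=\hat E\,U_\alpha^\sharp .\tag{8}$$

The integrand is again a polynomial of the allowed kind, and $U^\sharp_\alpha$ is the average of the corresponding Hermite polynomials. In words, we symmetrize the observed galaxies over rotations and measure their response to an artificial lens. Artificial lensing is the idea behind the pseudo shears of ZZL16 and metacalibration (Huff & Mandelbaum 2017).

The calibration galaxies are already lensed by an unknown field, so (8) does not estimate the true response. Let $z\oplus z'$ be the lens for which $M_zM_{z'}$ equals $M_{z\oplus z'}$ times a rotation, and put $z^\theta=(\kappa,e^{2i\theta}g)$. Since $O_\theta M_z=M_{z^\theta}O_\theta$ and $\mu$ is isotropic,

$$E\,J_\alpha\psi=\partial^\alpha(\mathcal A\bar\psi)(0),\qquad \bar\psi(z)=E_z\psi,\qquad(\mathcal Ae)(z)=\frac1N\sum_i\int_0^{2\pi}e(z\oplus z_i^\theta)\frac{d\theta}{2\pi}.\tag{9}$$

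The reduced shear of $z\oplus z'$ is $(g+g')/(1+\bar gg')$, which is holomorphic in $g'$. By the mean value property, as used by Seitz & Schneider (1997), the function $z\mapsto g$ satisfies

$$\mathcal Ag=g\quad\text{for every field.}\tag{10}$$

The unknown field therefore distorts response functions in general, but it leaves unchanged the one response that we want. This is why no unlensed sample is needed.

Put $s=\tau N^{-1/2}$ in case (a) and $s=N^{-1/2}$ in case (b). Define

$$\eta=\tau+S\tau^{k+1}+Ss/\tau,\qquad\lambda=\eta^{1/n}.$$

The last term of $\eta$ is at most $\tau$ in case (a), and eventually equals $(m\tau^2)^{(n-1)/2}$ in case (b). Hence $\eta\to0$.

For $0\le j\le k$, let $\hat\psi_j$ minimize over $\mathcal P_p$ the quadratic criterion

$$\mathcal L_j(\psi)=\hat E|\psi|^2+\lambda\sum_{|\alpha|\le j+1}\frac{|J_\alpha\psi-\partial^\alpha g(0)|^2}{t_{|\alpha|}^2},\qquad t_i=\tau^{j+2-i}+N^{-1/2}.\tag{11}$$

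Ties are broken by taking the shortest coefficient vector.

### 3.3 n-Point Correlations

Form $\hat\chi_j$ and $\hat\Psi_A$ from the $\hat\psi_j$ as in (6). Put $\omega_i=\mathbf 1\{i\notin\mathcal C\}/(1-1/p)$ and $\omega_A=\prod_{i\in A}\omega_i$. The estimator is

$$\hat T=\sum_{|A|=n}\omega_A\langle W_A,\hat\Psi_A\rangle ,\tag{12}$$

with $p\to\infty$ slowly, at a rate that does not depend on $\mu$ (Appendix C). The truncation by total order in (6) has the form of Smolyak's (1963) construction. It discards the products of corrections that add variance without removing any resolvable bias.

## 4. An Example

For a round PSF each $v_j$ is a multiple of the identity. If $n=2$ and $m\tau^2\to0$, the minimax error exceeds the C-R bound by the factor

$$\sum_{j+j'\le k}\frac{v_jv_{j'}}{v_0^2}=1,\quad1+\frac{2v_1}{v_0},\quad1+\frac{2(v_1+v_2)}{v_0}+\frac{v_1^2}{v_0^2},\ \dots\qquad(k=0,1,2,\dots).$$

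Multiplying the best single-galaxy estimates $\psi_k$ gives the factor $(V_k/v_0)^2$ instead, which is larger whenever $k\ge1$ and $v_k\ne0$.

The first correction can be computed when all galaxies share one round profile. Let $h$ be the noiseless image and $\mathcal N$ the noise. Use subscripts for derivatives at $z=0$, with $g$ standing for one shear component. Then

$$\ell_g=\mathcal N(h_g),\qquad\ell_{\kappa g}=\mathcal N(h_{\kappa g})+\mathcal N(h_\kappa)\mathcal N(h_g).$$

By symmetry, all other derivatives of order at most two are orthogonal to these. Inverting their $2\times2$ Gram matrix gives

$$\frac{v_1}{v_0}=\frac{\langle h_g,h_{\kappa g}\rangle^2}{\|h_g\|^2\|h_{\kappa g}\|^2-\langle h_g,h_{\kappa g}\rangle^2+\|h_g\|^4\|h_\kappa\|^2}.$$

Take a Gaussian galaxy and a Gaussian PSF of widths $\sigma$ and $\sigma_K$. Truncating the galaxy at a large radius changes what follows arbitrarily little. We have $\hat h_{\kappa g}=(4-\sigma^2|q|^2)\hat h_g$ and $\hat h_\kappa=(2-\sigma^2|q|^2)\hat h$. With $\varrho=\sigma^2/(\sigma^2+\sigma_K^2)$,

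$$\frac{v_1}{v_0}=\frac{(4-3\varrho)^2}{3\varrho^2+\|h\|^2(4-4\varrho+2\varrho^2)}>0 .$$

So the C-R bound is already unattainable at $k=1$. For $\varrho=1/2$ and a signal-to-noise ratio per galaxy of $\|h\|=5$, the variance of the two-point function rises by about 20%.

## 5. Summary and Discussions

We have found the asymptotic minimax error of shear correlations of every order, and an estimator that reaches it without a model of the galaxies. The C-R bound is the first of an unbounded sequence of limits. The product of the signal-to-noise ratio and the lensing amplitude decides which one applies.

The lower bounds concern measurements that must be valid for all fields in a neighbourhood. An analysis that trusts a cosmological model for the higher moments of the field can evade them, at the price of that assumption.

Two cases remain open. We have not determined the exact constant on the boundaries $S\tau^k\asymp1$. Also, when neither (a) nor (b) holds, we prove only the lower bound.

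The model assumes isolated galaxies with known centres, a known PSF, Gaussian noise, and one population that is independent of the field. It excludes blending, selection effects and intrinsic alignments. The results are asymptotic, and we have not tested the estimator on survey data.

## Appendix A. The Likelihood of One Image

**Lemma 1.** *For each $r<\infty$, the likelihood ratio extends to an entire function of the complex matrix $M$ with values in $L^r(P_0)$. Also, $1/\ell_z$ is bounded in $L^r(P_0)$ for $z$ near $0$.*

*Proof.* We have $|\hat f(M^{\mathsf T}q)|\le Ce^{C\|M\||q|}$. Hence $h_{M,f}=K*(Mf)$ is entire in $M$ with values in $L^2$, and locally bounded uniformly in $f$.

Let $\gamma$ be the law of pure noise. The map $h\mapsto\mathcal E(h)=\exp(\int Yh-\frac12\int h^2)$ is entire into every $L^r(\gamma)$, and bounded on bounded sets. So the density $L_M=\int\mathcal E(h_{M,f})\,d\mu$ is entire into every $L^r(\gamma)$. For real $M$, Jensen's inequality gives $1/L_M\le\int\mathcal E(h_{M,f})^{-1}d\mu$, which is locally bounded in every $L^r(\gamma)$. Apply Hölder's inequality to $\ell_M=L_M/L_I$ and its reciprocal. ∎

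**Lemma 2.** *Condition (5) can be satisfied for every $k$.*

*Proof.* The mean galaxy is radial, so its Fourier transform is $\Phi(|q|)$, where $\Phi$ is entire, bounded on $\mathbb R$, and not constant.

The functions $y^j\Phi^{(j)}(y)$, $0\le j\le k+1$, are linearly independent on $(0,q_0)$. Otherwise a nonzero polynomial would vanish at every index where $\Phi$ has a nonzero Taylor coefficient. Then $\Phi$ would be a bounded polynomial, hence constant.

We can therefore choose $a\in C_c^\infty(0,q_0)$ such that

$$G(t):=\int a(y)\Phi(ty)\,dy=t^{-2}+O(|t-1|^{k+2}).$$

The real and imaginary parts of $U(f)=-\int a(y)\int e^{2i\theta}\hat f(ye^{i\theta})\frac{d\theta}{2\pi}dy$ have the form $f(\varphi)$ with $\varphi\in\mathcal D$. Poisson's formula gives

$$E_zU^\sharp=-\det M_z\int e^{2i\theta}G(|M_ze^{i\theta}|)\frac{d\theta}{2\pi}=-\int e^{2i\theta}\frac{1-|g|^2}{|e^{2i\theta}+g|^2}\frac{d\theta}{2\pi}+O(|z|^{k+2})=g+O(|z|^{k+2}).\qquad∎$$

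By Lemma 1, condition (5) prescribes the inner products of $\psi_k$ with $\partial^\alpha\ell_0$ for $|\alpha|\le k+1$. The solution of least norm thus lies in $\mathcal H_k$, as stated in §2.2.

**Lemma 3.** *For $j\le k$ and large $p$, there are $\psi_{j,p}\in\mathcal P_p$ that satisfy the same condition (5) as $\psi_j$, with $\delta_p:=\max_{j\le k}\|\psi_{j,p}-\psi_j\|_0\to0$.*

*Proof.* Each $\ell_z$, and hence $\psi_j$, is measurable with respect to the $X(\varphi_a)$. Any finite set of these variables has finite exponential moments, so polynomials are dense in the $L^2$ space of its law. By martingale convergence, polynomials approximate $\psi_j$.

The constraint map has finite-dimensional range, so it has a right inverse with values in the polynomials. This corrects the approximants so that they satisfy the constraints exactly.

In case (a), a quarter turn of the image takes $P_{(\kappa,g)}$ to $P_{(\kappa,-g)}$. Taking the odd part is then an orthogonal projection that preserves (5). It fixes $\psi_j$ by uniqueness, so we may apply it to the approximants. ∎

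## Appendix B. Proof of Theorem 1(i)

We construct priors on the field that differ in selected moments, in the spirit of Lepski, Nemirovski & Spokoiny (1999) and Cai & Low (2011). Two published inequalities are used.

- *Van Trees* (Gill & Levit 1995). Suppose that $\theta$ has density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$, that the data have Fisher information $I(\theta)$, and that $\Theta$ is smooth. Then $E(\hat T-\Theta(\theta))^2\ge(E\Theta')^2/(EI+\pi^2/\theta_0^2)$.
- *Efron & Stein* (1981). If changing the $i$th of several independent variables changes a function by at most $c_i$, then its variance is at most $\sum c_i^2$.

**Step 1: blocks.** Passing to a subsequence, we may assume that one of two cases holds.

- If $m\tau^2$ is bounded, group the galaxies into blocks $Q$ using a square grid of fixed side $L$, and put $\bar r=n$.
- If $m\tau^2\to\infty$, let each galaxy be a block, and put $\bar r=1$.

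In both cases the largest block size $\bar m$ satisfies $\bar m\le Cm$ and $\bar m\tau^2\le C$. Constants in this appendix may depend on $L$ and $\mu$.

Choose $\epsilon=\epsilon_N\to0$ so slowly that $\epsilon^{k+n+1}S\tau^k\to\infty$, and put $\rho=\epsilon\tau$. Replace $z^*$ by $(1-\epsilon)z^*$, which changes $R_k$ by $o(R_*)$. All fields $z_i=z_i^*+\zeta_i$ with $|\zeta_i|\le\rho$ are then admissible for large $N$.

Let $R^{\rm in}$ be the part of $R_k(g^*)$ that comes from sets $A$ contained in a block. In the first case, a randomly shifted grid cuts a set of diameter at most 1 with probability at most $2/L$. Some shift therefore gives $R^{\rm in}\ge(1-2/L)R_k(g^*)$. In the second case, the terms with $|A|\ge2$ total $o(R_*)$ by (4). It suffices to prove the lower bound $R^{\rm in}-o(R_*)$ and then let $L\to\infty$.

**Step 2: one galaxy.** For $j\le k$, write $\chi_j=D_j\ell_z|_{z=0}$, where $D_j$ is an $\mathbb R^2$-valued constant-coefficient differential operator of order at most $j+1$. Applying $D_j$ at $0$ to $E_z1$ and to $E_z\psi_k^{\mathsf T}$ gives $D_j1=0$ and $D_jg^{\mathsf T}=v_j$.

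Fix a finite symmetric subset of the unit ball of $\mathbb R^3$ on which polynomials of degree $k+1$ are determined by their values. Let $\nu$ be the uniform law on this set, scaled by $\rho$. Interpolation gives $\mathbb R^2$-valued measures $\sigma_j$, with $|\sigma_j|\le C\nu$, such that

$$\int P\,d\sigma_j=\rho^{j+1}D_jP(0)\quad\text{for all polynomials $P$ of degree at most $j+1$.}$$

Define

$$\bar\ell_i=\int\ell_{z_i^*+\zeta}\,d\nu,\qquad\tilde\chi_{ij}=\frac{\rho^{-j-1}}{\bar\ell_i}\int\ell_{z_i^*+\zeta}\,d\sigma_j .$$

By Taylor's theorem and Lemma 1, $\bar\ell_i\tilde\chi_{ij}=\chi_j+O(\tau)$ and $1/\bar\ell_i=1+O(\tau)$ in every $L^r(P_0)$. Under $\bar P_i=\bar\ell_iP_0$, the $\tilde\chi_{ij}$ are therefore centred, with

$$E\,\tilde\chi_{ij}\tilde\chi_{ij'}^{\mathsf T}=\delta_{jj'}v_j+O(\tau).\tag{13}$$

Fix a small constant $t_*\le1$. For $t\in[0,t_*]^{k+1}$ and $a_i\in\mathbb R^2$ with $|a_i|\le1$, the measure $\nu+\sum_jt_j\,a_i\cdot\sigma_j$ is a probability law. If $\zeta_i$ has this law, then the density of $Y_i$ relative to $\bar P_i$ and the mean of $g_i-g_i^*$ are, respectively,

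$$1+\sum_jt_j\rho^{j+1}a_i\cdot\tilde\chi_{ij}\qquad\text{and}\qquad u_i=\sum_jt_j\rho^{j+1}v_ja_i .\tag{14}$$

Given a *hyperparameter* $(a,t)$ for a block, draw its $\zeta_i$ independently in this way.

**Step 3: one block.** For each block $Q$ and each $r\le\bar r$, there is a representation

$$\nabla_AT(g^*)=\sum_lc_{rl}\,a_{rl}^{\otimes A}\quad(A\subset Q,\ |A|=r),\qquad|a_{rl,i}|\le1,\quad\sum_l|c_{rl}|\le Cb_r .\tag{15}$$

This is trivial for a single galaxy. For a square, recall that $w$ vanishes at coincident points. Hence $\nabla_AT(g^*)$ is one symmetric smooth function evaluated at $(x_i)_{i\in A}$, and its derivatives are $O(b_r)$. A smooth cutoff and a Fourier series express this function as an absolutely convergent sum of tensor products. Symmetrization and the polarization identity turn these products into tensor powers, which gives (15).

For $\alpha\in\{0,1,\dots\}^{k+1}$ with $|\alpha|\le n$, let $\Delta_\alpha$ be the normalized forward difference at $t=0$, of order $\alpha$ and step $t_*/n$, viewed as a signed measure. Its total variation is bounded. The integral $\int t^\beta d\Delta_\alpha$ equals 1 for $\beta=\alpha$, and vanishes unless $\beta\ge\alpha$ componentwise. Put $[\alpha]=\sum_j(j+1)\alpha_j$, and define a signed measure on hyperparameters by

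$$\Lambda_Q=\sum_{r\le\bar r}\sum_lc_{rl}\,\delta_{a_{rl}}\otimes\sum_{|\alpha|=r,\ \sum_jj\alpha_j\le k}\rho^{-[\alpha]}\Delta_\alpha .$$

It has total mass zero and total variation at most $\bar\Lambda=C\sum_{r\le\bar r}b_r\rho^{-k-r}$.

Let $H_Q$ be the integral against $\Lambda_Q$ of the block density, which is the product over $i\in Q$ of the densities in (14). Expand this product. A term that involves $r'$ galaxies carries a factor $t^\beta\rho^{[\beta]}$ with $|\beta|=r'$.

By (15), the terms with $\beta=\alpha$ sum to $\sum_{A\subset Q}\langle\nabla_AT(g^*),\tilde\Psi_A\rangle$, where $\tilde\Psi_A$ is (6) formed from the $\tilde\chi_{ij}$.

Every other surviving term has $r'>r$ and a coefficient $O(|c_{rl}|\rho^{r'-r})$. Terms on different sets of galaxies are orthogonal, and $\bar m\rho^2\to0$. The squared norm of the remainder is therefore at most

$$C\sum_{r\le\bar r}b_r^2\sum_{r'>r}\binom{|Q|}{r'}C^{r'}\rho^{2(r'-r)}\le C\bar m\rho^2\sum_{r\le\bar r}b_r^2|Q|^r .$$

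By (4), $\sum_Qb_r^2|Q|^r\le CR_*$. Combining this with (13), and taking norms under $\prod_i\bar P_i$, we obtain

$$\sum_Q\|H_Q\|^2=R^{\rm in}+o(R_*).\tag{16}$$

**Step 4: the prior.** Put $\theta_0=\epsilon/\bar\Lambda$. For $|\theta|\le\theta_0$, draw the hyperparameters of the blocks independently from

$$(1-\theta_0\|\Lambda_Q\|)\,\delta_{t=0}+\theta_0|\Lambda_Q|+\theta\Lambda_Q .$$

The data density of block $Q$ is at least $1-\epsilon$, and its derivative in $\theta$ is $H_Q$. By (16),

$$I(\theta)\le R^{\rm in}+o(R_*).\tag{17}$$

Let $\Theta(\theta)$ be the prior mean of $T$. Then $\Theta'$ is the sum over $Q$ of the integral against $\Lambda_Q$ of $E[T\mid a,t]$, where we condition on the hyperparameter of $Q$ alone. Since $T$ is multilinear,

$$E[T\mid a,t]=\text{const}+\sum_{\emptyset\ne A\subset Q}\langle E\nabla_AT(g'),u^{\otimes A}\rangle .$$

Here $g'$ equals $g^*$ on $Q$ and equals the random field elsewhere. In particular, $|\nabla_AT(g')-\nabla_AT(g^*)|\le C\epsilon b_{|A|}$.

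Integrate as in Step 3. By (14) and (15), the terms with $\beta=\alpha$, summed over the blocks, give $R^{\rm in}+O(\epsilon R_*)$. In each block, the terms with $r'>r$ contribute at most

$$Cb_rb_{r'}|Q|^{r'}\rho^{r'-r}=Cb_r^2|Q|^r\Big(\frac{|Q|\rho}{m\tau}\Big)^{r'-r}\le C\epsilon\,b_r^2|Q|^r.$$

Hence, uniformly in $\theta$,

$$\Theta'(\theta)=R^{\rm in}+o(R_*).\tag{18}$$

Changing the lenses in one block changes $T$ by at most $C|Q|\rho b_1$. The Efron-Stein inequality gives

$$\operatorname{Var}(T\mid\theta)\le C\bar m\rho^2Nb_1^2=o(R_*).\tag{19}$$

It remains to check that the range of $\theta$ is wide enough. If $m\tau^2$ is bounded, then for $r\le n$,

$$R_*\tau^{2k+2r}/b_r^2\ge N\tau^{2k+2}(m\tau^2)^{2r-n-1}\ge C^{-1}S^2\tau^{2k}.$$

If $m\tau^2\to\infty$, only $r=1$ occurs, and the left side equals $S^2\tau^{2k}$. In both cases

$$\theta_0^2R_*\ge C^{-1}(\epsilon^{k+n+1}S\tau^k)^2\to\infty.$$

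The van Trees inequality, with (17) and (18), now gives $E(\hat T-\Theta)^2\ge R^{\rm in}-o(R_*)$. By (19) and Minkowski's inequality, the same bound holds for $E(\hat T-T)^2$. This average risk is at most the supremum in the theorem. ∎

## Appendix C. Proof of Theorem 1(ii)

Take $p\ge2$ large enough that it bounds the flux under $\mu$, and that Lemma 3 applies with $\delta_p\le1$. In this appendix $C$ depends on neither $p$ nor $\mu$, $C_p$ does not depend on $\mu$, and $C_\mu$ does not depend on $p$. All estimates are uniform over $\mathcal Z_\tau$. Since $S\to\infty$, we may assume that $N^{-1/2}\le\tau$ and $s/\tau\le\eta\le\lambda\le1$.

**Step 1: undoing the field.** Fix $j\le k$, put $d=j+1$, and take $t_i$ from (11). For a smooth function $e$, let $e_i=\max_{|\alpha|=i}|\partial^\alpha e(0)|$, and define $e_i'$ in the same way for $\mathcal Ae$. Let $H$ bound the derivatives of $e$ of order $d+1$ on a fixed ball around $0$.

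**Lemma 4.** *For small $\tau$,*

$$\max_{i\le d}\frac{e_i}{t_i}\le C\Big(H+\max_{i\le d}\frac{e_i'}{t_i}\Big).$$

*If $e_0=\dots=e_d=0$, then $e_i'\le CHt_i$ for $i\le d$.*

*Proof.* We have $0\oplus z'=z'$ and $z\oplus0=z$. For $|z'|\le\tau$, the chain rule therefore gives

$$\partial_z^\alpha\,e(z\oplus z')|_{z=0}=\sum_{|\beta|\le|\alpha|}\big(\delta_{\alpha\beta}+O(\tau)\big)\,\partial^\beta e(z').$$

Expand each $\partial^\beta e(z')$ about $0$ and average over $z'$. For $|\alpha|=i\le d$,

$$|\partial^\alpha(\mathcal Ae-e)(0)|\le C\Big(\tau\sum_{l\le i}e_l+\sum_{i<l\le d}\tau^{l-i}e_l+H\tau^{d+1-i}\Big).$$

This proves the second claim.

For the first, note that $t_l\le t_i$ when $l\le i$, and $\tau^{l-i}t_l\le t_i$ when $l>i$. Put $y_i=e_i/t_i$ and $G=\max_i e_i'/t_i$. Then

$$y_i\le G+CH+C\tau\max_ly_l+C\sum_{l>i}y_l .$$

Downward induction on $i$ gives $\max y\le C(G+H+\tau\max y)$. For small $\tau$ the last term can be absorbed on the left. ∎

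**Step 2: the fitted statistics.** Consider the averages $\hat E(U_a^\sharp U_b^\sharp)$ and $\hat EU_{a,\alpha}^\sharp$ with $a,b\le p$ and $|\alpha|\le k+1$. Let $Z$ be 1 plus $\sqrt N$ times their largest deviation from their means. Each is an average of $N$ independent terms whose moments are bounded by $C_p$. Expanding the $2n$th power gives $EZ^{2n}\le C_p$.

For $\psi\in\mathcal P_p$, the function $e=\bar\psi-g$ has $H\le C_p$. Also, the second moments of the $U_a^\sharp$ under $P_z$ and $P_0$ differ by at most $C_p\tau$. By (9) and (10),

$$|J_\alpha\psi-\partial^\alpha g(0)-\partial^\alpha(\mathcal Ae)(0)|\le C_pZN^{-1/2},\qquad\big|\hat E|\psi|^2-\|\psi\|_0^2\big|\le C_pZ\tau .$$

The second claim of Lemma 4 now gives

$$\mathcal L_j(\hat\psi_j)\le\mathcal L_j(\psi_{j,p})\le\|\psi_{j,p}\|_0^2+C_pZ^2\lambda .\tag{20}$$

In particular, the penalty at $\hat\psi_j$ is at most $C_pZ^2$. Apply the first claim of Lemma 4 to $e(z)=E_z\hat\psi_j-g$, with the fitted coefficients held fixed. We get

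$$e_i\le\Gamma t_i\quad(i\le j+1),\qquad\Gamma=C_pZ\lambda^{-1/2}\ge1 .$$

In case (a), $e_0=0$ exactly, because $\hat\psi_j$ is odd. Taylor's theorem thus gives, in both cases,

$$|E_z\hat\psi_j-g|\le C\Gamma(\tau^{j+2}+s)\qquad(|z|\le\tau).\tag{21}$$

The choice of $\lambda$ ensures that

$$\Gamma^n\eta\le C_pZ^n\lambda^{1/2}.\tag{22}$$

Since $\psi_j$ has components in $\mathcal H_j$, the inner product $\langle\hat\psi_j-\psi_j,\psi_j\rangle_0$ is a fixed linear combination of the $\partial^\alpha e(0)$. It is therefore at most $C_\mu\Gamma\tau$ in absolute value. Insert this and (20) into the identity

$$\|\hat\psi_j-\psi_j\|_0^2=\|\hat\psi_j\|_0^2-\|\psi_j\|_0^2-2\langle\hat\psi_j-\psi_j,\psi_j\rangle_0 .$$

The result is

$$\epsilon:=\max_{j\le k}\|\hat\psi_j-\psi_j\|_0\le C_\mu\big(\delta_p^{1/2}+C_pZ\lambda^{1/4}\big).\tag{23}$$

**Step 3: bias.** Condition on $\mathcal C$ and its images. The remaining images are independent, and only they enter the products in (12). Put $\bar\chi_j(z)=E_z\hat\chi_j$ for $j\le k$, and $\bar\chi_{k+1}(z)=g-E_z\hat\psi_k$. Then $g=\sum_{j=0}^{k+1}\bar\chi_j$, and (21) gives $|\bar\chi_j|\le C\Gamma(\tau^{j+1}+s)$. For $|A|=n$ disjoint from $\mathcal C$, it follows that

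$$|g^{\otimes A}-E\hat\Psi_A|=\Big|\sum_{|\mathbf j|>k,\ j_i\le k+1}\ \bigotimes_{i\in A}\bar\chi_{j_i}(z_i)\Big|\le C\Gamma^n(\tau^{n+k+1}+s\tau^{n-1}).$$

Write $\omega g$ for the field $(\omega_ig_i)$. Summing over $A$ shows that the conditional mean of $\hat T$ differs from $T(\omega g)$ by at most

$$C\Gamma^nT_*(\tau^{k+1}+s/\tau)\le C\Gamma^n\eta\sqrt{R_*}.$$

Moreover, $T(\omega g)$ has mean $T(g)$. By the Efron-Stein inequality its variance is at most $CN\tau^2b_1^2\le C\tau^2R_*$. By (22), the expected squared conditional bias is at most $C_p\lambda R_*$.

**Step 4: variance.** Split each $\hat\chi_j(Y_i)$ into its conditional mean and a centred part. Then $\hat T$ minus its conditional mean equals $\sum_{A\ne\emptyset}\omega_A\xi_A$, where $\xi_A$ collects the terms whose centred factors occur exactly on $A$. These summands are conditionally orthogonal.

Let $|A|=r$. In the factors outside $A$, replace $\bar\chi_0(z_i)$ by $g_i$, and replace $\bar\chi_j(z_i)$ by $0$ for $j\ge1$. By (21), each replacement makes an error of at most $C\Gamma\tau\eta$. Hence $\xi_A$ differs, by at most $C_p\Gamma^n\eta b_r$ in conditional $L^2$ norm, from

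$$\langle\nabla_AT(\omega g),\hat\Psi_A\rangle\quad\text{with all factors centred.}$$

Centring is an orthogonal projection, so omitting it can only increase the norm. Replacing the laws $P_{z_i}$ by $P_0$ changes the squared norm by at most $C_p\tau b_r^2$. Next,

$$\|\langle\nabla_AT(\omega g),\hat\Psi_A\rangle\|_0\le\|\langle\nabla_AT(g),\Psi_A\rangle\|_0+C_\mu|\nabla_AT(\omega g)-\nabla_AT(g)|+C_\mu b_r\,\epsilon(1+\epsilon)^{n-1}.$$

Every product of at most $n$ distinct $\omega_i$ is within $Cp^{-1/2}$ of 1 in $L^2$. Thus $E|\nabla_AT(\omega g)-\nabla_AT(g)|^2\le Cb_r^2/p$. Also $\omega_A^2\le1+C/p$.

Square, take expectations, and sum over $A$, using (4), (22) and (23). Adding the bias from Step 3 gives

$$E_z(\hat T-T)^2\le R_k(g)+C_\mu R_*\big(p^{-1/2}+\delta_p^{1/2}+C_p\lambda^{1/4}\big).$$

Let $p\to\infty$ so slowly that $C_p\lambda^{1/4}\to0$. Neither $C_p$ nor $\lambda$ depends on $\mu$, so one choice works for all populations. ∎

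## Appendix D. Proof of Theorem 2

**Lemma 5.** *Fix $\tau\in(0,1)$. There is $C_0>1$ with the following property. For each integer $l\ge1$ and each unit vector $u$, there is a signed measure $\sigma$ on $\{(0,tu):|t|\le\tau\}$, odd in $t$, such that*

$$\|\sigma\|\le1,\qquad\int g\,d\sigma=C_0^{-l}u,\qquad\Big\|\int\ell_z\,d\sigma\Big\|_0\le C_DD^{-l}\quad\text{for every }D>1 .$$

*The constant $C_D$ does not depend on $l$ or $u$.*

*Proof.* For $z=(0,tu)$ put $y=1/(1-t^2)$ and $y'=ty$. Then $M_zx=yx+y'u\bar x$. By Lemma 1, $\ell$ is entire in $(y,y')$. Its odd part in $y'$ is therefore $y'$ times an entire function of $y$ and $y'^2=y^2-y$. Thus

$$\ell_{(0,tu)}-\ell_{(0,-tu)}=y'H(y),\qquad t-(-t)=y'\cdot\frac2y,$$

where $H$ is entire and locally bounded uniformly in $u$. The shear has a pole at $y=0$, while the likelihood has none.

Take equally spaced nodes $y_0<\dots<y_l$ running from $y(\tau/2)$ to $y(\tau)$, with corresponding values $t_j>0$. Let $d_j=\prod_{i\ne j}(y_j-y_i)^{-1}$ be the divided-difference coefficients. If $h$ is the spacing, then $\sum|d_j|=2^l/(l!\,h^l)\le C^l$. Put

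$$\sigma'=(-1)^l\sum_j\frac{d_j}{t_jy_j}(\delta_{t_j}-\delta_{-t_j}).$$

Then $\|\sigma'\|\le C^l$ and $\int t\,d\sigma'=2/\prod_jy_j\ge C^{-l}$. Up to sign, $\int\ell\,d\sigma'$ is the $l$th divided difference of $H$. By Cauchy's formula on a large circle, its norm is at most $C_DD^{-l}$ for every $D$. Rescaling $\sigma'$ proves the lemma. ∎

**Proof of (i).** Suppose that a scalar $\psi\in L^2(P_0)$ has $E_z\psi=u\cdot g$ near $0$. Lemma 5, with $\tau$ small, gives $C_0^{-l}\le\|\psi\|_0C_DD^{-l}$. This is false for $D>C_0$ and large $l$.

Now suppose that $u^{\mathsf T}V_ku$ is bounded in $k$. The sequence $u\cdot\psi_k$ has orthogonal increments, so it converges in $L^2(P_0)$. The mean of its limit is analytic in $z$ by Lemma 1, and its Taylor series is $u\cdot g$. We have just excluded this. Hence $u^{\mathsf T}V_ku$ increases to infinity for each $u$, and it does so uniformly on the unit circle by compactness.

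**Proof of (ii).** We may assume that $a<1$. By (3) and multilinearity, there are unit vectors $u_i$ with $|T(u)|\ge cNm^{n-1}$. Let $\sigma_i$ be the measure of Lemma 5 for $u_i$. Consider two priors, under which the $z_i$ are independent with laws

$$\pi_i^0=\tfrac12|\sigma_i|+\big(1-\tfrac12\|\sigma_i\|\big)\delta_0,\qquad\pi_i^1=\pi_i^0+\tfrac12\sigma_i .$$

The mean of $g_i$ is $0$ under the first prior and $C_0^{-l}u_i/2$ under the second. The prior means of $T$ therefore differ by $\Delta\ge C^{-1}C_0^{-nl}T_*$. By the Efron-Stein inequality, both prior variances are at most $CT_*^2/N$. The two laws of the data are within $NC_DD^{-l}$ of each other in total variation.

Take $l=\lfloor a\log N/(4n\log C_0)\rfloor$, so that $\Delta^2\ge C^{-1}N^{-a/2}T_*^2$. Then choose $D$ so large that $ND^{-l}\to0$.

For any estimator, the mean squared distances from the two prior means sum to at least $(1-o(1))\Delta^2/2$. The prior variances are $o(\Delta^2)$. Hence the risk under one of the priors is at least $\Delta^2/10$, which exceeds $N^{-a}T_*^2$ for large $N$. ∎
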